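# The Price of Power in Personalized Trials: A Sharp Threshold at 3/2 Times the Lai–Robbins Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile health trial that gives each user their own bandit has two aims. It should have low regret for a user who behaves as the bandit assumes. It should also detect a marginal treatment effect when users differ and their responses change over time. Clipping the action probabilities secures the second aim, at the cost of regret linear in the study length $T$. We determine how close to optimal regret such a trial can come, for two actions and binary rewards.

Suppose that regret is at most $\rho$ times the Lai–Robbins bound. For $\rho<3/2$, the best design with the best test needs $T^{3/2-\rho+o(1)}$ times as many users as an equally randomized trial. For $\rho>3/2$, the factor is $1+\Theta(1/(2\rho-3))$, however long the study is. The lower bounds cover every per-user algorithm and every valid test. The upper bounds come from one simple randomization rule and an ordinary Wald test.

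## 1 Introduction

A micro-randomized trial (MRT) randomizes each user to treatment or no treatment at many decision points (Liao et al., 2016). Equal randomization gives a powerful test of the marginal effect, but it keeps giving each user the worse action half of the time. A bandit would serve that user better, but it soon almost stops trying one of the actions.

Yao et al. (2021) observed that the two aims are judged under different assumptions. Regret is computed in a simple working model. Power must hold in a much wider one, which includes users who respond at first and later stop responding. Their solution is to clip the action probabilities. If a study enrolls $K$ times as many users as an equally randomized trial, their rule keeps $\pi(1-\pi)\ge 1/(4K)$. A user whose two actions differ by $\Delta$ then has regret at least $\Delta T/(4K)$. They therefore measure regret against a clipped oracle, and they leave adaptive clipping as an open direction.

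Without a power requirement, the optimal regret is logarithmic, with a constant found by Lai and Robbins (1985). We ask how many users a trial needs if its regret is to be within a factor $\rho$ of that optimum. The answer has a phase transition.

| Regret / Lai–Robbins bound | Users needed / users in an equally randomized trial |
|---|---|
| $1\le\rho<3/2$ | $T^{3/2-\rho+o(1)}$ |
| $\rho=3/2$ | tends to infinity, and is $O(\log T)$ |
| $\rho>3/2$ | $1+\Theta\big(1/(2\rho-3)\big)$ |

The threshold has a short explanation. Any low-regret algorithm must collect $\frac12\log T$ nats of evidence by time $\sqrt T$. That leaves $(\rho-\frac12)\log T$ nats for the rest of the study. A user whose effect vanishes at time $\sqrt T$ is therefore still treated as a responder at the end with probability about $T^{1/2-\rho}$. Such a user contributes about $T^2$ to the variance of the estimated total effect, compared with $T$ in an MRT.

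**Generalizable Insights for Machine Learning in the Context of Healthcare.** Power against non-stationary users does not require linear regret. For any $\varepsilon>0$, logarithmic regret is compatible with enrolling only a fraction $\varepsilon$ more users than an MRT. On the other hand, exactly optimal personalization is very expensive. Every asymptotically optimal algorithm, including Thompson sampling, needs at least $T^{1/2-o(1)}$ times as many users. The remedy is to keep collecting evidence that the effect is still present, late in the study, at slightly more than twice the rate that regret minimization calls for.

**Structure.** Section 3 defines the model and the two figures of merit. Section 4 gives the randomization rule and its variance guarantee. Section 5 states the matching upper and lower bounds, and Section 6 discusses extensions. Full proofs are in Appendix A.

## 2 Related Work

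The closest work is Yao et al. (2021), from which we take the per-user design and the use of separate models for regret and power. Li et al. (2025) apply clipping to bandits with habituation and recovery. Liang and Bojinov (2023) mix a bandit with equal randomization at a rate that decays more slowly than $t^{-1/4}$. This gives valid inference under non-stationarity, with polynomial regret. Our statistic is the intercept-only form of the centered estimators of Liao et al. (2016) and Boruvka et al. (2018).

Other work studies regret against estimation error in a single bandit. Erraqabi et al. (2017) and Simchi-Levi and Wang (2023) treat stationary arms. A recent preprint (arXiv:2612.06557) shows that instance-optimal regret limits stationary precision to order $\Delta/\sqrt{\log T}$. Sahu and Wells (2026) find the price of tracking a smoothly drifting effect, up to logarithmic factors. In a trial with many users, the relevant quantity is different, because a large individual effect also raises the variance of the MRT benchmark. The trade-off then appears in the constant multiplying $\log T$.

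Several of our tools are known. Sampling an arm with probability equal to an inverse likelihood ratio is the idea behind minimum empirical divergence and Maillard sampling (Honda and Takemura, 2011; Qin et al., 2023). Our likelihood ratio is the model-X e-value of Grünwald et al. (2024). Fan and Glynn (2021) showed by a change of measure that optimized bandits have heavy regret tails, which extra exploration repairs. Our lower bounds are in the same spirit, but they concern the power of arbitrary tests. To our knowledge, the threshold and the rates on either side of it are new.

## 3 Technical Preliminaries: Notation, Model, and Statistical Setting

**Basic Notation.** A user has $T$ decision points, with actions $A_t\in\{0,1\}$ and rewards $R_t\in\{0,1\}$. The history before time $t$ is $H_t$. A *design* specifies $\pi_t=P(A_t=1\mid H_t)$. It may depend on $T$, and it is run separately on each user. We write $u_t=\pi_t(1-\pi_t)$. Throughout, $p\in(0,1/2)$ is fixed, $v=p(1-p)$, and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

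**Preliminaries: Environment.** A *user* is an arbitrary collection of conditional means $\mu_t(H_t,i)\in[p,1-p]$ for $i\in\{0,1\}$. The effect at time $t$ is $\tau_t=\mu_t(H_t,1)-\mu_t(H_t,0)$. We use three nested subclasses.

- A user is *non-reactive* if the means depend only on $t$ and $i$.
- A non-reactive user is *one-signed* if all $\tau_t\ge0$ or all $\tau_t\le0$. The baseline and the size of the effect may vary arbitrarily with $t$.
- A user is *stationary* if the means depend only on $i$.

A *population* $P$ is a finitely supported distribution over users, from which $N$ users are drawn independently. Its total marginal effect is $\theta(P)=\mathbb E\sum_t\tau_t$.

**Preliminaries: Hypothesis Testing.** We test $\theta=0$ against $\theta>0$ with Type 1 error $\alpha$ and power $1-\beta$, where $\alpha,\beta<1/2$. Write $z=z_{1-\alpha}+z_{1-\beta}$ for the sum of the normal quantiles.

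This marginal null allows some users to be helped and others harmed, which is the situation in which personalization matters. It is wider than the null of no effect at any history, which Yao et al. use in their power calculation. Type 1 error must be controlled over all populations. Power is required over populations of one-signed users, for which $\theta$ does not depend on the design. Section 6 shows that some restriction on sign changes is necessary.

**Preliminaries: Test Statistic.** Each user contributes

$$U=\sum_{t=1}^T\frac{(A_t-\pi_t)(R_t-\frac12)}{\pi_t(1-\pi_t)},$$

which has mean $\theta(P)$. The Wald test rejects when the studentized average of $U$ over users is large. Let $V_0(P)$ be the variance of $U$ when $\pi_t\equiv\frac12$. The usual sample size formula for the MRT is $N_0(P)=z^2V_0(P)/\theta(P)^2$.

**Preliminaries: Figures of Merit.** For a given design, let $N(P)$ be the least $N$ for which some test, possibly randomized and tailored to $P$, has Type 1 error at most $\alpha$ and power at least $1-\beta$ at $P$. The *sample size factor* of the design is

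$$K_T=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{N(P)}{N_0(P)}:\ P\text{ consists of one-signed users},\ 0<\theta(P)\le\delta\Big\}.$$

This is a worst-case Pitman comparison, with $N\to\infty$ at fixed $T$.

A sequence of designs, one for each $T$, has *regret ratio at most $\rho$* if the following holds. For every stationary user whose two means are $\nu<\mu$ in $(p,1-p)$,

$$\limsup_{T\to\infty}\frac{\mathbb E[\text{number of plays of the worse arm}]}{\log T/\mathrm{kl}(\nu,\mu)}\le\rho .$$

Regret is thus measured against the unclipped oracle. The Lai–Robbins bound says that $\rho\ge1$. Thompson sampling has $\rho=1$ (Kaufmann et al., 2012).

## 4 Power Without Clipping

Our rule lets a user's probabilities leave $1/2$ only as fast as evidence of an effect accumulates. It has an exponent $\gamma\in(0,1)$ and a switching level $W\ge1$.

**Algorithm: Run$(\gamma,W)$.** The input is a pair of estimates $\hat\mu_0,\hat\mu_1\in[p,1-p]$. Put $\hat\delta=\hat\mu_1-\hat\mu_0$, and let $\hat f_i$ be the Bernoulli$(\hat\mu_i)$ mass function. Start with $\Lambda=1$, and repeat the following steps.

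1. Set $u_t=\min\big\{\tfrac14,\ \max\{\Lambda^{-\gamma},\ (\hat\delta^2W\Lambda^{\gamma})^{-1/2}\}\big\}$. If $\hat\delta=0$, set $u_t=\frac14$.
2. Treat with probability $\pi_t=\frac12\big(1+\operatorname{sign}(\hat\delta)\sqrt{1-4u_t}\big)$.
3. Multiply $\Lambda$ by
$$E_t=\frac{\hat f_{A_t}(R_t)}{\pi_t\hat f_1(R_t)+(1-\pi_t)\hat f_0(R_t)}.$$

When there is no effect, $\Lambda$ is a martingale whatever the baseline does. For $\gamma$ near one, the rule first explores with probability about $1/\Lambda$, as an optimal bandit would. Once that probability is of order $1/W$, it decreases only like $1/\sqrt\Lambda$.

The conditional second moment of the $t$-th term of $U$ is $1/(4u_t)$, compared with $1$ in the MRT. The next theorem bounds the total excess in terms of the effect that the user actually has.

**Theorem 1.** *Let a run start at any history and end at any stopping time. Suppose the user is non-reactive with $\sum_t|\tau_t|\le m$, and put*

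$$\Gamma=\frac{\gamma m}{2v}+\sqrt{W\Big(1+\frac{\gamma m}{v}\Big)}.$$

*Then*

$$\mathbb E\sum_{t\in\mathrm{run}}\Big(\frac1{4u_t}-1\Big)\le\frac{(1-p)^2\,\Gamma^2}{2\gamma(1-\gamma)},\qquad \mathbb E\,\Lambda_{\mathrm{end}}^{\gamma}\le\frac{\Gamma^2}{W}.$$

*For an arbitrary user with $\sum_t|\tau_t|\le m$ on every history, the same bounds hold with $2\gamma m/v$ in place of $\gamma m/(2v)$.*

*Proof (Sketch).* The potential $\Phi=\hat\delta^2W\Lambda^\gamma$ has a downward drift because $\gamma<1$, and this drift pays for the excess variance. An effect $\tau_t$ pushes $\Phi$ up by about $|\tau_t|\sqrt\Phi$. Hence $\sqrt\Phi$ grows no faster than the cumulative effect. The full proof is in Appendix A.2. ∎

**Algorithm: Full Design.** A *pilot* uses $\pi_t=\frac12$ and returns the two sample means, projected onto $[p,1-p]$. An unplayed arm gets the estimate $\frac12$. The design carries out the following steps until time $T$.

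1. Conduct a pilot of $\lceil\sqrt{\log T}\,\rceil$ steps.
2. Execute Run$(\gamma,W)$ until the sum of its $u_t$ reaches $\log^2T$.
3. Conduct a new pilot of $\lceil\log^2T\rceil$ steps, then execute Run$(1/\log T,W)$.

For a stationary user with a nonzero effect, step 3 is a rarely used safeguard against a poor first pilot.

## 5 Regret Under a Power Constraint

### 5.1 What Can Be Achieved

**Theorem 2.** *For every $\rho\ge1$, the full design with the parameters below has regret ratio at most $\rho$.*

*(a) If $\rho\le3/2$, take $\gamma=1-1/\log T$ and $W=T^{2-\rho}$. Then $K_T=O(T^{3/2-\rho}\log T)$.*

*(b) If $\rho>3/2$, take $\gamma=3/(2\rho)$ and $W=\sqrt T/\log T$. Then*

$$\limsup_{T\to\infty}K_T\le1+\frac{3}{8p^2(2\rho-3)}.$$

*Both bounds are attained by the Wald test.*

*Proof (Sketch).* By Theorem 1, a user with total effect $m$ adds variance of order $m^2+Wm$. The same user contributes order $m^2+T$ to the variance of the MRT, so the worst ratio is of order $1+W/\sqrt T$. Theorem 1 also limits $\gamma\log\Lambda$ to about $\log(T^2/W)$. For a stationary user, each play of the worse arm adds about $\mathrm{kl}(\nu,\mu)$ to $\log\Lambda$. The full proof is in Appendix A.3. ∎

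### 5.2 What No Design Can Avoid

**Theorem 3.** *Consider any sequence of designs with regret ratio at most $\rho$.*

*(a) If $\rho<3/2$, then $K_T\ge T^{3/2-\rho-o(1)}$.*

*(b) If $\rho=3/2$, then $K_T\to\infty$. If $\rho>3/2$, then*

$$\liminf_{T\to\infty}K_T\ge1+\frac1{4(2\rho-3)}.$$

*Proof (Sketch).* A least favorable null shows that every valid test pays for the expected inverse probabilities. For a user whose effect vanishes at time $s$, a change of measure bounds these from below in terms of the exploration given to a stationary user. Part (a) takes $s=\sqrt T$. Part (b) averages over a geometric sequence of times $s$. The full proof is in Appendices A.4 and A.5. ∎

Theorems 2 and 3 give the table in Section 1. Above the threshold, their bounds on $K_T-1$ differ by a factor of $3/(2p^2)$, uniformly in $\rho$.

The least favorable null in Theorem 3 contains reactive users. The constant $3/2$ remains even if the analyst can rule such users out. Define $K'_T$ as we defined $K_T$, but require Type 1 error control only over non-reactive populations.

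**Theorem 4.** *Suppose the regret ratio is at most $\rho<\infty$ and $\limsup K'_T\le K<\infty$. Fix $\Delta\in(0,1-2p)$ and $\eta>0$. Take a stationary user with means $\nu=(1-\Delta)/2$ and $\mu=(1+\Delta)/2$, assigned to the two arms at random. With probability at least $1/K-o(1)$, the worse arm is played at least $(\frac32-\eta)\log T/\mathrm{kl}(\nu,\mu)$ times. In particular, $\rho\ge1+1/(2K)$.*

*Conversely, for $1<\rho\le2$ there are designs with regret ratio at most $\rho$ and $\limsup K'_T\le\big(1+\frac{3}{8p^2}\big)/(\rho-1)$.*

*Proof (Sketch).* Hide a few lasting responders among many users whose effect vanishes at time $\sqrt T$. Telling the two groups apart requires a likelihood ratio of about $T$, collected after time $\sqrt T$. For the converse, give the extra exploration to a random subgroup and analyze only that subgroup. The full proof is in Appendix A.6. ∎

So excluding reactive users allows the extra regret to be placed on a subgroup. A positive fraction of users must still bear $3/2$ times the optimal regret, and exact Lai–Robbins optimality still makes the sample size factor unbounded.

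## 6 Directions for Extensions

**Effects that change sign.** Suppose power were also required for a user whose two means are exchanged after time $\lfloor T/2\rfloor+1$. This user's total effect is at most $2\Delta$. The proof of Lemma 7 applies unchanged and gives $\sum_{t\le T/2}1/\mathbb E q_t=O(K_TT)$, where $q_t$ is the probability of the worse arm. The user is stationary over this period, so Cauchy–Schwarz gives stationary regret $\Omega(T/K_T)$. Linear regret is therefore unavoidable if effects may cancel within a user.

**Contexts.** With finitely many i.i.d. contexts, one can run a copy of the design in each context. Theorem 1 applies to each copy conditionally on the context sequence. Theorem 2 then holds for the marginal effect in each context, and a user's effect may have different signs in different contexts. We have not determined the frontier when contexts share parameters.

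**Unknown study length.** If the design does not depend on $T$, then inequality (7) below holds at every horizon with the same function $n$. Bounded $K_T$ gives $n(T)-n(\lceil\sqrt T\rceil)\ge(1-o(1))\log T$, and iterating gives $\rho\ge2$. We have not proved a matching upper bound.

## 7 Discussion & Conclusion

Personalization and power can be had together at logarithmic regret, and the required sample size changes sharply at $3/2$ times the Lai–Robbins bound. Below this point it grows polynomially with the study length. Above it, the sample size is a constant multiple of that of an MRT, and the multiple tends to one as more regret is allowed.

Our results are asymptotic in both $N$ and $T$, and we make no claim about performance at a particular study size. They concern two actions, binary rewards and designs that do not pool users. The exact constant above the threshold remains open.

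## Appendix A. Proofs

### A.1 Two Facts About Testing

In this subsection $T$ is fixed, so a user's trajectory takes finitely many values. Both facts are standard large-sample arguments.

**Lemma 5.** *Suppose $0<\pi_t<1$ on every history. Suppose also that every one-signed user, with $m=\sum_t|\tau_t|$, satisfies*

$$X:=\mathbb E\sum_t\Big(\frac1{4u_t}-1\Big)\le\varepsilon\,(m^2+4vT).$$

*Then the Wald test gives $K_T\le1+\varepsilon$.*

*Proof.* Given the user and $H_t$, the $t$-th term of $U$ has mean $\tau_t$. Its variance is $1/(4u_t)-\tau_t^2\ge1-(1-2p)^2=4v$. So $U$ is bounded and has mean $\theta(P)$. By conditioning on the user and $H_T$, its variance $V(P)$ is at least $4v$ in every population.

By the Berry–Esseen theorem and uniform consistency of the sample variance, the studentized mean of $U-\theta(P)$ is asymptotically standard normal, uniformly over populations. A critical value slightly above $z_{1-\alpha}$ therefore gives Type 1 error at most $\alpha$ for all large $N$. It follows that $N(P)\le(1+o(1))z^2V(P)/\theta(P)^2$, uniformly as $\theta(P)\downarrow0$.

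For a population of one-signed users, the law of total variance gives $V(P)=V_0(P)+\mathbb E_PX$ and

$$V_0(P)=\mathbb E_Pm^2-\theta(P)^2+\mathbb E_P\sum_t(1-\tau_t^2). \tag{1}$$

The last sum lies in $[4vT,T]$. Hence $V/V_0\le1+\varepsilon+o(1)$. ∎

**Lemma 6.** *Let $f_\xi$ be a smooth family of mass functions with a common finite support, and let $\mathcal I$ be its Fisher information at $\xi=0$. As $\theta\downarrow0$, let $\xi,\xi'=O(\theta)$ with $\xi-\xi'=\theta d+o(\theta)$. If a test on $N$ independent draws has level $\alpha$ at $\xi'$ and power $1-\beta$ at $\xi$, then $\liminf N\theta^2\ge z^2/(d^\top\mathcal Id)$.*

*Proof.* Take a subsequence on which $N\theta^2\to h<\infty$, and put $D=h\,d^\top\mathcal Id$. By Taylor expansion and the central limit theorem, the log-likelihood ratio tends to $\mathcal N(-D/2,D)$ under $\xi'$ and to $\mathcal N(D/2,D)$ under $\xi$. The Neyman–Pearson lemma then requires $\sqrt D\ge z$. ∎

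### A.2 Proof of Theorem 1

If $\hat\delta=0$, then $u_t=\frac14$ and $\Lambda=1$ throughout, and both claims hold. Assume $\hat\delta\ne0$.

**One step.** Let $\bar f=\pi_t\hat f_1+(1-\pi_t)\hat f_0$. Then

$$E_t-1=\frac{(A_t-\pi_t)\,\hat\delta\,(2R_t-1)}{\bar f(R_t)}.$$

For any function $g$, we have $\mathbb E[(A_t-\pi_t)g(R_t)\mid H_t]=u_t\tau_t\,(g(1)-g(0))$. Therefore

$$\mathbb E[E_t-1\mid H_t]=\frac{u_t\hat\delta\tau_t}{\bar f(0)\bar f(1)}\le\frac{u_t|\hat\delta||\tau_t|}{v}. \tag{2}$$

All the estimated probabilities are at most $1-p$, so

$$\frac{(E_t-1)^2}{\max(1,E_t)}=\frac{(A_t-\pi_t)^2\hat\delta^2}{\bar f(R_t)\max\{\bar f(R_t),\hat f_{A_t}(R_t)\}}\ge\frac{(A_t-\pi_t)^2\hat\delta^2}{(1-p)^2}.$$

For $x>0$,

$$1+\gamma(x-1)-x^\gamma=\gamma(1-\gamma)\int_1^x(x-y)y^{\gamma-2}\,dy\ge\gamma(1-\gamma)\frac{(x-1)^2}{2\max(1,x)}.$$

For $x\le1$ this uses $y^{\gamma-2}\ge1$. For $x\ge1$ it uses $y^{\gamma-2}\ge y^{-2}$ and $x-1-\log x\ge(x-1)^2/(2x)$. Combining the last three displays gives

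$$\mathbb E[E_t^\gamma\mid H_t]\le1+u_t(\lambda|\tau_t|-\kappa),\qquad \lambda=\frac{\gamma|\hat\delta|}{v},\qquad \kappa=\frac{\gamma(1-\gamma)\hat\delta^2}{2(1-p)^2}.$$

**The potential.** Let $w=\hat\delta^2W$. Let $\Phi_t=w\Lambda^\gamma$, evaluated just before step $t$, and let $x_t=\Phi_tu_t$. After the run ends, freeze $\Phi_t$ and set $x_t=0$. Then

$$\mathbb E[\Phi_{t+1}\mid H_t]\le\Phi_t+(\lambda|\tau_t|-\kappa)x_t. \tag{3}$$

The definition of $u_t$ gives $x_t\le w+\sqrt{\Phi_t}$. If $u_t<\frac14$, then $\Phi_tu_t^2\ge1$. So throughout the run, $1/(4u_t)-1\le x_t/4$. Summing (3),

$$\mathbb E\Phi_{\rm end}+\kappa\,\mathbb E\sum_tx_t\le G:=w+\lambda\,\mathbb E\sum_t|\tau_t|x_t .$$

Both claims follow once we show that $G\le\hat\delta^2\Gamma^2$.

**Non-reactive users.** Here $\tau_t$ is deterministic. Define

$$G_t=w(1+\lambda m)+\lambda\sum_{s<t}|\tau_s|\sqrt{\mathbb E\Phi_s},$$

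with the sum beginning at the start of the run. By (3) and Jensen's inequality, $\mathbb E\Phi_t\le G_t$ and $G\le G_{T+1}$. Hence

$$G_{t+1}\le G_t+\lambda|\tau_t|\sqrt{G_t}\le\big(\sqrt{G_t}+\lambda|\tau_t|/2\big)^2 .$$

It follows that $\sqrt G\le\sqrt{w(1+\lambda m)}+\lambda m/2\le|\hat\delta|\,\Gamma$.

**Arbitrary users.** Let $\Phi^*=\max_t\Phi_t$. Stopping (3) when $\Phi_t$ first reaches $y$ gives $P(\Phi^*\ge y)\le G/y$. Integrating, $\mathbb E\sqrt{\Phi^*}\le2\sqrt G$. Thus $G\le w(1+\lambda m)+2\lambda m\sqrt G$, which gives $\sqrt G\le\sqrt{w(1+\lambda m)}+2\lambda m$. ∎

### A.3 Proof of Theorem 2

**Sample size.** The pilots contribute nothing to $X$. We apply Theorem 1 to each run, conditionally on the history at its start. All estimates in this paragraph are uniform over one-signed users.

In case (a), both runs have $1/(\gamma(1-\gamma))=O(\log T)$. Since $2m\sqrt T\le m^2+T$,

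$$X=O(\log T)\,(m^2+W+Wm)=O(T^{3/2-\rho}\log T)\,(m^2+T).$$

In case (b), we have $W(1+m)=o(m^2+T)$. The first run contributes at most

$$\frac{\gamma\,m^2}{8p^2(1-\gamma)}+o(m^2+T)=\frac{3\,m^2}{8p^2(2\rho-3)}+o(m^2+T).$$

The second run contributes $O(m^2/\log T+W\log T+Wm)=o(m^2+T)$. Lemma 5 now gives both bounds.

**Regret.** Fix a stationary user with means $\nu<\mu$. Put $k=\mathrm{kl}(\nu,\mu)$, and let $q_t$ be the probability of the worse arm. Fix $\eta\in(0,1)$. Constants below may depend on the user and on $p$, $\rho$ and $\eta$.

Theorem 1 with $m\le T$ and $W\le T$ gives $\mathbb E\Lambda_{\rm end}^\gamma=O(T^2/W)$ for either run, where $\gamma$ is that run's exponent. By Jensen's inequality,

$$\mathbb E\log\Lambda_{\rm end}\le\begin{cases}(\rho+o(1))\log T&\text{in the first run,}\\ O(\log^2T)&\text{in the second run.}\end{cases} \tag{4}$$

*Drift of the evidence.* Suppose $\hat\delta$ has the correct sign. Then $u_t\le q_t\le2u_t$. With $\ell=\hat f_{\rm worse}/\hat f_{\rm better}$, we have $\mathbb E[\log E_t\mid H_t]=q_th(q_t)$, where

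$$h(q)=\mathbb E_{\nu}\log\ell(R)-q^{-1}\,\mathbb E_{q\nu+(1-q)\mu}\log\big(1-q+q\ell(R)\big).$$

The subscripts denote Bernoulli means. The function $h$ extends continuously to $q\in[0,\frac12]$, jointly in $q$ and the estimates. When the estimates are exact, $h(0)=k$. Also, for $q>0$, the product $qh(q)$ is then the mutual information between $A_t$ and $R_t$, which is positive.

By compactness there are $c,q_0>0$ and a neighborhood of the true means on which all of the following hold:

- $\hat\delta$ has the correct sign and is bounded away from zero;
- $h\ge c$ on $[0,\frac12]$;
- $h\ge(1-\eta)k$ on $[0,q_0]$.

Call a pilot *accurate* if its estimates lie in this neighborhood. By Hoeffding's inequality, a pilot of $n$ steps is inaccurate with probability $e^{-\Omega(n)}$.

*Accurate first pilot.* The variable $\log E_t$ is bounded and has conditional second moment $O(q_t)$. So there are small constants $a,c'>0$ with

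$$\mathbb E[E_t^{-a}\mid H_t]\le1-c'q_t. \tag{5}$$

Write $\Lambda_t$ for the evidence before step $t$. Summing (5) gives $\mathbb E\sum_tq_t\Lambda_t^{-a}\le1/c'$. If $q_t>q_0$, then $u_t>q_0/2$, and this bounds $\Lambda_t$ by a constant, since $\gamma$ and $\hat\delta^2W$ are bounded away from zero. Hence $\mathbb E\sum_tq_t1\{q_t>q_0\}=O(1)$.

For the other steps,

$$(1-\eta)k\ \mathbb E\sum_tq_t1\{q_t\le q_0\}\le\mathbb E\sum_tq_th(q_t)=\mathbb E\log\Lambda_{\rm end}.$$

By (4), the first run plays the worse arm at most $(\rho+o(1))\log T/((1-\eta)k)$ times in expectation.

By (5), the process $\Lambda_t^{-a}\exp(c'\sum_{s<t}q_s)$ is a supermartingale. Step 3 of the design is therefore reached with probability at most

$$P(\Lambda_{\rm end}^\gamma\ge T^4)+T^{4a/\gamma}e^{-c'\log^2T}=O(T^{-2}).$$

Its contribution to the expected number of plays is $o(1)$.

*Inaccurate first pilot.* We show that the conditional expected number of plays of the worse arm is $O(\log^3T)$. If $\hat\delta$ has the correct sign, the first run contributes at most $2(\log^2T+1)$.

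Otherwise, (2) shows that $\Lambda$ is a supermartingale. Its maximum $\Lambda^*$ then satisfies $P(\Lambda^*\ge y)\le1/y$, so $\mathbb E\min(\Lambda^*,T)\le1+\log T$. Since $1/u_t\le4+\Lambda^*$, the first run lasts at most $(\log^2T+1)(4+\min(\Lambda^*,T))$ steps. This has expectation $O(\log^3T)$.

The second pilot has $O(\log^2T)$ steps, and it is inaccurate with probability $o(1/T)$. If it is accurate, then $h\ge c$ and (4) bound the contribution of the second run by $O(\log^2T)$.

An inaccurate first pilot has probability $e^{-\Omega(\sqrt{\log T})}$, so this whole case contributes $o(1)$. The first pilot itself has $o(\log T)$ steps. Letting $\eta\downarrow0$ completes the proof. ∎

### A.4 Two Lemmas for the Lower Bounds

Fix $\Delta\in(0,1-2p)$. Put $\nu=(1-\Delta)/2$, $\mu=(1+\Delta)/2$, $k=\mathrm{kl}(\nu,\mu)$ and $\sigma^2=(1-\Delta^2)/4$.

For $1\le s\le T$, define a user $e_s^+$ as follows. Arm 1 always has mean $\mu$. Arm 0 has mean $\nu$ up to time $s$, and mean $\mu$ afterwards. The user $e_s^-$ has the arms exchanged. These users are one-signed, with total effects $\pm\Delta s$, and $e_T^\pm$ are stationary.

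Call the arm whose mean starts at $\nu$ the *weak* arm, and let $q_t$ be its probability. Let $Q_s$ be the joint law of a uniform sign $\zeta$ and a trajectory of $e_s^\zeta$.

**Lemma 7.** *For every design and every $s$,*

$$\sigma^2\,\mathbb E_{Q_s}\sum_t\frac1{q_t}\le(K_T-1)\Delta^2s^2+K_TT .$$

*Proof.* Fix $L>0$. Put $m=\Delta s$, $\omega_t=\min(1/q_t,L)$ and $J=\sigma^2\mathbb E_{Q_s}\sum_t\omega_t$.

Define a population $P_{x,y}$ as follows. Draw $\zeta=\pm1$ with probabilities $(1\pm x)/2$. Take the user $e_s^\zeta$ and add $\zeta y\sigma^2\omega_t$ to the mean of the weak arm at time $t$. For small $y$ this is a valid, possibly reactive, user. Its effect at time $t$ is lowered by $y\sigma^2\omega_t$. So $\theta(P_{x,y})$ is a polynomial with

$$\theta(P_{x,y})=xm-yJ+O(x^2+y^2).$$

Reveal $\zeta$ to the analyst, which can only help. The scores at $(0,0)$ are $\zeta$ for $x$, and

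$$\zeta\sum_t\omega_t\,1\{A_t\text{ is weak}\}\,\big(R_t-\mathbb E[R_t\mid\zeta,H_t,A_t]\big)$$

for $y$. The second has mean zero given $\zeta$, so the two are orthogonal. Their variances are $1$ and $\sigma^2\mathbb E\sum_tq_t\omega_t^2\le J$.

For small $\theta>0$, take as the alternative $P_{\theta/m,0}$. It consists of one-signed users and has marginal effect $\theta$. Take as the null $P_{x',y}$, where $y=\theta/(m^2+J)$ and $x'=yJ/m+O(\theta^2)$ is chosen to make the marginal effect exactly zero. The two parameters differ by $\theta d+O(\theta^2)$, where $d=(m,-1)/(m^2+J)$. Thus $d^\top\mathcal Id\le1/(m^2+J)$.

Lemma 6 gives $N(P_{\theta/m,0})\ge(1-o(1))z^2(m^2+J)/\theta^2$. By (1), $V_0\le m^2+T$. Therefore $K_T(m^2+T)\ge m^2+J$. Now let $L\to\infty$. ∎

The next lemma is the argument of Lai and Robbins, applied at an intermediate time.

**Lemma 8.** *Suppose the regret ratio is finite, and let $0<\eta<x\le1$. With $Q_T$-probability tending to one, the weak arm is played more than $(x-\eta)\log T/k$ times by time $\lceil T^x\rceil$.*

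*Proof.* Fix $\zeta$. Let $n=\lfloor(x-\eta)\log T/k\rfloor$, and let $F$ be the event of at most $n$ weak plays by time $\lceil T^x\rceil$. Choose $\mu'\in(\mu,1-p)$ with $(x-\eta)\,\mathrm{kl}(\nu,\mu')/k<x-\eta/2$.

Let $P'$ be the law for the stationary user whose weak arm has mean $\mu'$. Under $P'$ the other arm is worse, so it is played $O(\log T)$ times in expectation. By Markov's inequality, $P'(F)=O(T^{-x}\log T)$.

Let $S_j$ be the log-likelihood ratio of $\nu$ against $\mu'$ for the first $j$ weak-arm rewards. Then

$$P(F)\le T^{x-\eta/2}P'(F)+P\Big(\max_{j\le n}S_j>(x-\eta/2)\log T\Big).$$

The first term tends to zero, and so does the second, by the strong law of large numbers. ∎

### A.5 Proof of Theorem 3

Put $d_t=k\,\mathbb E_{Q_T}q_t$ and $n(t)=\sum_{i\le t}d_i$. The regret assumption and Lemma 8 give

$$n(T)\le(\rho+o(1))\log T,\qquad n(T)-n(\lceil\sqrt T\rceil)\le(\rho-\tfrac12+o(1))\log T.$$

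The laws $Q_s$ and $Q_T$ are equivalent. If some $q_t$ is zero with positive probability, Lemma 7 gives $K_T=\infty$, so assume otherwise. Let $\mathcal L_t$ be the log-likelihood ratio of $Q_T$ against $Q_s$ for $(\zeta,H_t)$. By the chain rule, $\mathbb E_{Q_T}\mathcal L_t=(n(t-1)-n(s))_+$.

The function $(x,y)\mapsto e^{-x}/y$ is jointly convex for $y>0$. Hence

$$\mathbb E_{Q_s}\frac1{q_t}=\mathbb E_{Q_T}\frac{e^{-\mathcal L_t}}{q_t}\ge\frac{k\,e^{-(n(t-1)-n(s))_+}}{d_t}.$$

With Lemma 7, this gives for every $s$

$$\sigma^2k\sum_{t=1}^T\frac{e^{-(n(t-1)-n(s))_+}}{d_t}\le(K_T-1)\Delta^2s^2+K_TT. \tag{6}$$

**Part (a).** Take $s=\lceil\sqrt T\rceil$. By Cauchy–Schwarz, $\sum_t1/d_t\ge T^2/n(T)$. Since $s^2\le4T$, inequality (6) yields

$$K_T\ge\frac{\sigma^2k\,T}{5\,n(T)}\exp\Big(-\big(n(T)-n(\lceil\sqrt T\rceil)\big)\Big). \tag{7}$$

The right side is at least $T^{3/2-\rho-o(1)}$.

**Part (b).** Suppose that $K_T\le1+\varepsilon$ along a subsequence, for a finite $\varepsilon>0$. Put $B=\varepsilon\Delta^2/(\sigma^2k)$.

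Fix $r>1$. Let $t_j=\lceil r^j\sqrt T\log T\rceil$ for $0\le j\le M$, where $M$ is the largest index with $t_M\le T$. Then $M\sim\log T/(2\log r)$. Put $b_j=n(t_j)-n(t_{j-1})$. The average of $b_1,\dots,b_M$ is at most $\bar b+o(1)$, where $\bar b=(2\rho-1)\log r$.

Fix an integer $L$, and let $L<i\le M-L$. Apply (6) with $s=t_i$, keeping only the blocks $(t_{i+l-1},t_{i+l}]$ with $|l|\le L$. Such a block has length $(1+o(1))(1-1/r)r^lt_i$. By Cauchy–Schwarz, its sum of $1/d_t$ is at least its squared length divided by $b_{i+l}$. Since $T=o(t_i^2)$, we obtain, uniformly in $i$,

$$(1-1/r)^2\sum_{l=-L}^{L}r^{2l}\,\frac{\exp\big(-\sum_{j=i+1}^{i+l}b_j\big)}{b_{i+l}}\le B+o(1).$$

The inner sum is empty for $l\le0$.

Now average over $i$. The function $e^{-x}/y$ is convex and decreasing in each argument. So the average of the fraction with index $l$ is at least $e^{-l_+\bar b}/\bar b-o(1)$. Letting $T\to\infty$ and then $L\to\infty$ gives

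$$\frac{(1-1/r)^2}{(2\rho-1)\log r}\Big(\frac1{1-r^{-2}}+\sum_{l\ge1}r^{-(2\rho-3)l}\Big)\le B.$$

If $\rho=3/2$, the series diverges. No such subsequence can then exist, so $K_T\to\infty$. If $\rho>3/2$, let $r\downarrow1$ to get

$$B\ge\frac1{2\rho-1}\Big(\frac12+\frac1{2\rho-3}\Big)=\frac1{2(2\rho-3)}.$$

Finally, let $\Delta\downarrow0$. Then $k\sim2\Delta^2$ and $\sigma^2\to\frac14$, so $B\to2\varepsilon$. Hence $\varepsilon\ge1/(4(2\rho-3))$. ∎

### A.6 Proof of Theorem 4

We may assume $\eta<1$. Let $s=\lceil\sqrt T\rceil$ and $\omega=T^{-1+\eta/4}$. Let $f_\pm$ and $g_\pm$ be the trajectory mass functions of $e_T^\pm$ and $e_s^\pm$.

Consider the population with weights $\omega/2\pm x$ on $e_T^\pm$ and weight $(1-\omega)/2$ on each of $e_s^\pm$. All its users are one-signed, and its marginal effect is $2x\Delta T$. By (1),

$$V_0\le\omega\Delta^2T^2+\Delta^2s^2+T=(1+o(1))\,\omega\Delta^2T^2 .$$

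Let $f_0$ be the trajectory mass function at $x=0$. For large $T$, we have $f_\pm/f_0\le\min\{2/\omega,\ 4f_\pm/g_\pm\}$. Put $\chi=Q_T\big(f_\zeta/g_\zeta>T^{1-\eta/2}\big)$. The Fisher information for $x$ at zero satisfies

$$\mathcal I=\sum\frac{(f_+-f_-)^2}{f_0}\le\sum\frac{f_+^2+f_-^2}{f_0}\le\frac{4\chi}{\omega}+8T^{1-\eta/2}=\frac4\omega\big(\chi+o(1)\big).$$

Apply Lemma 6 with the non-reactive null $x=0$. This gives

$$K'_T\ge\frac{4\Delta^2T^2}{\mathcal I\,V_0}\ge\frac{1-o(1)}{\chi+o(1)}.$$

Hence $\chi\ge1/K-o(1)$.

The quantity $\log(f_\zeta/g_\zeta)$ is a sum of i.i.d. terms with mean $k$, one for each weak play after time $s$. By the strong law, the probability that it exceeds $(1-\eta/2)\log T$ with fewer than $(1-3\eta/4)\log T/k$ terms tends to zero. By Lemma 8, there are also more than $(\frac12-\eta/4)\log T/k$ weak plays by time $s$, with probability tending to one. Adding the two counts proves the first claim.

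Lemma 8 with $x=1$ gives more than $(1-\eta)\log T/k$ weak plays with probability tending to one. Taking expectations and letting $\eta\downarrow0$, we get $\rho\ge1+1/(2K)$.

For the converse, toss a coin $C$ for each user with $P(C=1)=\rho-1$. If $C=1$, use the design of Theorem 2 with ratio $2$. Otherwise use the design with ratio $1$. The resulting regret ratio is at most $\rho$. The conditional law of $C$ given the trajectory does not depend on the user, so a randomized test can redraw $C$ from the trajectory.

Compute $U$ from the probabilities of the first design, and use the statistic $CU/(\rho-1)$. In every non-reactive population it has mean $\theta$. Its variance is at most $(V+\theta^2)/(\rho-1)$, where $V$ is the variance of $U$ under the first design. The argument of Lemma 5, together with Theorem 2(b) at ratio $2$, gives the stated bound. ∎
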